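# Discrete random energy statistics and oscillating overlaps in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw asked whether the non-universal overlap statistics of the random energy model (REM) with integer energies survive at positive temperature in models with correlated energies, such as the binary perceptron. We prove that they do in the symmetric binary perceptron with Gaussian patterns. For every margin $\kappa$ and every density above capacity, all limit points of the low energy levels are mixtures of Poisson processes on the integers, and the Ghirlanda–Guerra identities fail at low enough temperature. We obtain an explicit solution under a second moment condition, which we verify at all densities above capacity when $\kappa\le 1/4$ or $\kappa\ge5$, and just above capacity for every $\kappa$. Under this condition the ground state energy has fluctuations of order one, and the levels form a discrete REM with a lognormal amplitude. Moreover the averaged overlap distribution has no thermodynamic limit at any positive temperature of the frozen phase.

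## 1. Introduction

Parisi's theory of mean field spin glasses predicts the statistics of the weights $w_1\ge w_2\ge\cdots$ of the pure states [1]. They should follow a Poisson–Dirichlet law with a single parameter $\mu$. In particular the probability $Y_k=\sum_i w_i^k$ of finding $k$ replicas in one state should have the sample average

$$\langle Y_k\rangle=\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)} .$$

For a system which freezes at an inverse temperature $\beta_c$ as the REM does, $\mu=\beta_c/\beta$. This law is a consequence of the Ghirlanda–Guerra identities, which can be enforced by perturbing the energy without changing its extensive part [2].

Derrida and Mottishaw showed that the REM with integer energies behaves differently [3, 4]. Its overlaps depend periodically on the position of the ground state, and a replica description requires blocks of complex sizes $(\beta_c+2\pi ij)/\beta$. In the conclusion of [4] they listed models with correlated integer energies, among them the binary perceptron, and asked whether this behaviour persists there at non-zero temperature.

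We answer this question for the symmetric binary perceptron with Gaussian patterns. Above capacity, the discrete statistics always persist on an interval of positive temperatures. In the ranges of parameters given in the abstract we compute them throughout the frozen phase, and find that $\langle Y_2\rangle$ oscillates forever as the number of spins grows. So an unperturbed mean field model can have a limiting free energy and no limiting overlap distribution.

Section 2 recalls the model and earlier work, and section 3 states the results. Section 4 determines the energy levels in the explicit case, and section 5 deduces the overlaps. Section 6 treats arbitrary margins and densities by a different method. The second moment condition is checked in the appendix.

## 2. The model and known results

### 2.1 The perceptron with an integer cost

Configurations are the unit vectors $\sigma\in\{\pm N^{-1/2}\}^N$. There are $M=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $g_a\in\mathbb R^N$, and the energy is

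$$H(\sigma)=\sum_{a=1}^M v(g_a\cdot\sigma).$$

The cost $v:\mathbb R\to\{0,1,2,\dots\}$ is even, bounded and Borel, and takes each of the values $0$ and $1$ on a set of positive measure. The *symmetric binary perceptron* of margin $\kappa>0$ is the case $v(z)=\mathbf 1\{|z|>\kappa\}$, where $H$ counts the patterns that are not stored.

Since $H(\sigma)=H(-\sigma)$, we call the pair $\{\sigma,-\sigma\}$ a *state*. The overlap of two states is $|\sigma\cdot\sigma'|$. We write $n(k)$ for the number of states of energy $k$, $E_0$ for the ground state energy, and $G$ for the Gibbs measure proportional to $e^{-\beta H}$. From now on the $w_i$ are the Gibbs weights of the states.

Below, $z$ is a standard Gaussian with density $\varphi$, and $z_q$ is a standard Gaussian jointly normal with $z$, with correlation $q$. Set

$$p=\mathbb P(v(z)=0),\qquad \alpha_c=\frac{\log2}{\log(1/p)} .$$

We always assume $\alpha>\alpha_c$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

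### 2.2 Earlier work

The number of unstored patterns was used as an energy by Gardner and Derrida [5]. Krauth and Mézard [6] predicted that the binary model freezes at the temperature where its entropy vanishes. The symmetric model was introduced by Aubin, Perkins and Zdeborová [7].

Its fine properties are known at zero energy. The capacity is $\alpha_c$ and typical solutions are isolated [8, 9]. Abbe, Li and Sly [9] proved a lognormal law for the number of solutions. The critical window was studied by Altschuler [10] and by Sah and Sawhney [11], who found the law of the threshold. Gong and Li [12] recently proved that typical solutions are isolated in general perceptrons. At positive temperature, the extensive part of the free energy is determined in [13], and [14] studies freezing by the methods of statistical physics. These works do not resolve individual energy levels above capacity.

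Section 4 carries to positive energy the conditioning method of [9], and the idea of obtaining Poisson statistics from the last patterns, used in [11]. Section 6 shares with [12] the use of a Poisson number of patterns.

### 2.3 The Poisson REM on the integers

Following [4], the *Poisson REM of density* $\rho$ has independent Poisson numbers of states, with means $\rho(k)$, at the energies $k\in\mathbb Z$. If $\rho$ is random, this is understood conditionally on $\rho$. The discrete REM of [3, 4] is the case $\rho(k)=Ae^{\beta_ck}$.

## 3. The results

### 3.1 The explicit solution

Let $\Lambda(y)=\mathbb Ee^{-yv(z)}$. The annealed entropy $\log2+\alpha[\log\Lambda(y)-y\Lambda'(y)/\Lambda(y)]$ decreases strictly from $\log2$ at $y=0$ to $\log2+\alpha\log p<0$ at $y=\infty$. Let $\beta_c$ be its zero, and write $\Lambda=\Lambda(\beta_c)$.

Let $\mathbb P_c$ be the law of $z$ reweighted by $f(z)=e^{-\beta_cv(z)}/\Lambda$, and put

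$$\bar v=\mathbb E_cv,\qquad \Delta=\operatorname{Var}_cv,\qquad \tau=\mathbb E_cz^2,\qquad \gamma=\alpha(1-\tau)^2 .$$

By definition,

$$\alpha(\log\Lambda+\beta_c\bar v)=-\log 2. \tag{1}$$

Define the real number $E_N$ by

$$2^{N-1}\Lambda^Me^{\beta_cE_N}=\sqrt{2\pi M\Delta},\qquad\text{so that}\qquad E_N=M\bar v+\frac{\log N}{2\beta_c}+O(1). \tag{2}$$

Finally, with $I(q)=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q)$, let

$$\Psi(q)=2\log2-I(q)+\alpha\inf_{y\ge0}\Big[\log\mathbb Ee^{-y(v(z)+v(z_q))}+2y\bar v\Big].$$

Our second moment condition is

$$\gamma<1\qquad\text{and}\qquad\Psi(q)<0\ \text{ for }0<q<1. \tag{C}$$

When $\gamma<1$, let $W=e^{\varsigma Y-\varsigma^2/2}$, where $Y$ is standard Gaussian and $\varsigma^2=-\frac12\log(1-\gamma)$.

**Theorem 1.** *Assume (C). Then $E_0-E_N$ is tight. Along any sequence of $N$ for which $E_N-\lfloor E_N\rfloor\to\theta$, the numbers $(n(\lfloor E_N\rfloor+k))_{k\in\mathbb Z}$ converge in finite-dimensional distributions to the Poisson REM of density*

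$$\rho(k)=We^{\beta_c(k-\theta)}. \tag{3}$$

*The overlaps between distinct states within a bounded energy of the ground state are $O(N^{-1/2})$ in probability.*

*If instead $\gamma\ge1$, then $E_0-E_N\to+\infty$ in probability.*

**Proposition 2.** *The symmetric binary perceptron satisfies (C) for all $\alpha>\alpha_c$ if $\kappa\le1/4$ or $\kappa\ge5$. For every $\kappa>0$ it satisfies (C) on a non-empty interval $\alpha_c<\alpha<\alpha_1(\kappa)$.*

Some restriction is necessary: for $\kappa=1$, formula (13) of the appendix gives $\gamma\to1.49\ldots$ as $\alpha\to\infty$.

**Theorem 3.** *Assume (C). If $0\le\beta\le\beta_c$, then $w_1\to0$ in probability. If $\beta_c<\beta<\infty$, the following hold.*

1. *Along the sequences of Theorem 1, $(w_i)$ converges in law in $\ell^1$ to the Gibbs weights of the Poisson REM (3).*
2. *There is a continuous, non-constant function $F$ of period one, given by (9), such that the averaged overlap distribution is, in the weak topology,*
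$$(1-F(E_N))\,\delta_0+F(E_N)\,\delta_1+o(1).$$
3. *Every value of $F$ is a limit point of $F(E_N)$. In particular the averaged overlap distribution does not converge.*
4. *The mean of $F$ is strictly smaller than Parisi's value $1-\beta_c/\beta$.*

### 3.2 Arbitrary margins and densities

**Theorem 4.** *Consider the symmetric binary perceptron with any $\kappa>0$ and any $\alpha>\alpha_c$. There are $\delta>0$ and $0<b_-<b_+<\infty$ with the following properties.*

1. *The sum $\sum_\sigma e^{-b_+(H(\sigma)-E_0)}$ is tight.*
2. *For each fixed $K$, with probability tending to one, distinct states of energy at most $E_0+K$ have overlaps at most $1-\delta$.*
3. *Every limit point in law of $(n(E_0+k))_{k\ge0}$ is a Poisson REM, seen from its ground state, of density*
$$\rho(k)=\int_{[b_-,b_+]}e^{bk}A(db),$$
*where $A$ is a random non-zero finite measure.*

*Consequently, for $\beta>b_+$, every limit point of $(w_i)$ is the sequence of Gibbs weights of such a Poisson REM.*

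In Theorem 3 for $\beta>\beta_c$, and in Theorem 4 for $\beta>b_+$, every limit has $w_1=w_2>0$ with positive probability. This is impossible under a Poisson–Dirichlet law, or under a mixture of such laws. Hence the Ghirlanda–Guerra identities fail along every subsequence.

## 4. The energy levels in the explicit case

We shall need the system made of the first $M-L$ patterns, for a fixed $L\ge0$. Let $n_L(k)$ be its number of states of energy $k$, and set

$$\lambda_L(k)=\Lambda^{-L}e^{\beta_c(k-E_N)}.$$

In sections 4.1 and 4.2, $H$ is the energy of this system and $M'=M-L$.

### 4.1 The first two moments

For a given $\sigma$,

$$\mathbb P(H(\sigma)=k)=\Lambda^{M'}e^{\beta_ck}\,\mathbb P_c(H(\sigma)=k),$$

where the fields $g_a\cdot\sigma$ on the right are independent with law $\mathbb P_c$. The local limit theorem and (2) give

$$\mathbb En_L(k)\le C\lambda_L(k)\ \text{ for all }k,\qquad \mathbb En_L(k)\sim\lambda_L(k)\ \text{ for }k=E_N+O(1). \tag{4}$$

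In particular $\mathbb P(E_0<E_N-K)\le Ce^{-\beta_cK}$. None of this uses (C).

**Lemma 5.** *Assume (C) and let $k,k'=E_N+O(1)$. The expected number of pairs of distinct states with energies $k,k'$ and overlap larger than $R/\sqrt N$ tends to zero when $N\to\infty$ and then $R\to\infty$. Moreover*

$$\mathbb E\,n_L(k)(n_L(k)-1)\sim\lambda_L(k)^2(1-\gamma)^{-1/2}. \tag{5}$$

*Proof.* Let $q=\sigma\cdot\sigma'$. By symmetry we may take $q\ge0$. There are three ranges.

*Small overlaps.* Let $\mathbb P_{c,q}$ be the law of $(z,z_q)$ reweighted by $f(z)f(z_q)$ and normalized. Then

$$\mathbb P(H(\sigma)=k,H(\sigma')=k')=\Lambda^{2M'}e^{\beta_c(k+k')}\big(\mathbb Ef(z)f(z_q)\big)^{M'}\,\mathbb P_{c,q}(H(\sigma)=k,H(\sigma')=k').$$

Since $f$ is even, its Hermite expansion gives

$$\mathbb Ef(z)f(z_q)=1+\tfrac12(1-\tau)^2q^2+O(q^4).$$

For $q\le1/2$, the law of the pair of costs under $\mathbb P_{c,q}$ gives a mass bounded below to each point of $\{0,1\}^2$. The two-dimensional local limit theorem therefore applies uniformly, and the last probability above is at most $C/N$.

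The number of pairs at overlap $q\le1/2$ is at most $C4^NN^{-1/2}e^{-Nq^2/2}$. For $q$ below a small constant $q_0$, the expected number with energies $k,k'$ is thus at most $CN^{-1/2}e^{-(1-\gamma)Nq^2/4}$. As the possible $q$ are spaced by $2/N$, the range $R/\sqrt N<q\le q_0$ is negligible.

For $q=x/\sqrt N$ with $|x|\le R$, the law of the pair of costs is within $O(q^2)=O(1/N)$ of the product law, again by evenness. The local limit theorem gives

$$\mathbb P(H(\sigma)=k,H(\sigma')=k')\sim\mathbb P(H(\sigma)=k)\,\mathbb P(H(\sigma')=k')\,e^{\gamma x^2/2}.$$

For a uniformly chosen pair, $x$ is asymptotically standard Gaussian. As $R\to\infty$, these pairs therefore contribute the right side of (5).

*Overlaps close to one.* Let $D(\phi)$ be the probability that exactly one of $v(z)$ and $v(z_{\cos\phi})$ vanishes. Realizing these Gaussians as projections of one planar Gaussian vector shows that $D$ is subadditive, an observation used in [15]. The Hermite expansion gives $D(\phi)\ge p(1-p)$ for $\pi/3\le\phi\le\pi/2$. Hence $D(\phi)\ge c\phi$ for small $\phi$, and

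$$\mathbb Ee^{-\beta_c(v(z)+v(z_q))/2}=\Lambda-\tfrac12\mathbb E\big(e^{-\beta_cv(z)/2}-e^{-\beta_cv(z_q)/2}\big)^2\le\Lambda\big(1-c\sqrt{1-q}\big). \tag{6}$$

By Chernoff's bound and (2), the expected number of pairs at Hamming distance $d$ is at most $C\sqrt N\binom Nde^{-c\sqrt{dN}}$. Since $\binom Nd\le(eN/d)^d$, the sum over $1\le d\le\delta N$ tends to zero if $\delta$ is small.

*Intermediate overlaps.* At each $q\in[q_0,1-2\delta]$, some $y$ makes the expression defining $\Psi$ negative. By continuity and compactness, finitely many $y$ make it uniformly negative on this interval. Chernoff's bound then gives a contribution at most $e^{-cN}$. ∎

### 4.2 The random amplitude

The factor $(1-\gamma)^{-1/2}$ comes from the spectrum of the $M'\times N$ matrix $X$ of patterns. Let $S=XX^T/N$, let $T_j$ be the Chebyshev polynomials of the first kind, and let $U_j$ be the centred version of

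$$\sqrt{2/j}\ \operatorname{Tr}T_j\Big(\frac{S-1-\alpha}{2\sqrt\alpha}\Big).$$

The central limit theorem for real Wishart matrices [16] states that $U_1,U_2,\dots$ converge jointly to independent standard Gaussians.

**Lemma 6.** *Let $k=E_N+O(1)$. Conditionally on $H(\sigma)=k$, the $U_j$ converge jointly to independent Gaussians of variance one and means*

$$\delta_j=\frac{(\sqrt\alpha(\tau-1))^j}{\sqrt{2j}} .$$

*This does not require (C).*

*Proof.* Put $\zeta=X\sigma$. Then $S=S'+\zeta\zeta^T/N$, where $S'$ is an orthogonally invariant Wishart matrix independent of $\zeta$. The conditioning affects only $\zeta$.

Without conditioning, $|\zeta|^2/M'\to1$ in probability. With it, the limit is $\tau$. Indeed the conditional law is the same under $\mathbb P$ and $\mathbb P_c$. Under $\mathbb P_c$ a fixed deviation from $\tau$ has probability $O(1/N)$, while the conditioning event has probability of order $N^{-1/2}$. Call the limit $\tau'$ in either case.

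The difference $\operatorname{Tr}S^j-\operatorname{Tr}S'^j$ is a polynomial in the numbers $a_l=\zeta^TS'^l\zeta/N$. By orthogonal invariance, $a_l$ converges in probability to $\alpha\tau'$ times the $l$-th Marchenko–Pastur moment. So the conditioning shifts each $U_j$ by a constant in the limit.

To find these constants, we use the identity of formal series in $1/t$

$$\log\det(t-S)-\log\det(t-S')=\log\Big(1-\sum_{l\ge0}a_lt^{-l-1}\Big).$$

Its limit is $\log(1-\alpha\tau'\mathcal G(t))$, where the Marchenko–Pastur resolvent satisfies $t=1/\mathcal G+1/(1-\alpha\mathcal G)$. Substitute $t=1+\alpha+\sqrt\alpha(x+1/x)$. Then $1-\alpha\mathcal G=1/(1+\sqrt\alpha x)$, and the difference between the cases $\tau'=\tau$ and $\tau'=1$ is $\log(1-\sqrt\alpha(\tau-1)x)$. On the other hand,

$$\log(t-\lambda)=\log\frac{\sqrt\alpha}x-2\sum_{j\ge1}\frac{x^j}j\,T_j\Big(\frac{\lambda-1-\alpha}{2\sqrt\alpha}\Big).$$

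Comparing coefficients, the trace of $T_j$ is shifted by $\frac12(\sqrt\alpha(\tau-1))^j$. ∎

This proves the last assertion of Theorem 1. If $\gamma\ge1$, then $s_J^2=\sum_{j\le J}\delta_j^2$ diverges with $J$. Let $B$ be the event $\sum_{j\le J}\delta_jU_j\le s_J^2/2$. For $k=E_N+O(1)$,

$$\mathbb P(n(k)>0)\le\mathbb P(B^c)+\mathbb E[n(k)\mathbf 1_B]\le C\,\mathbb P(z>s_J/2)+o(1).$$

Letting $J\to\infty$, and using the bound that follows (4), we get $E_0-E_N\to\infty$.

Now assume (C). Then $\sum\delta_j^2=\varsigma^2$. Take a sequence as in Theorem 1 and measure energies from $\lfloor E_N\rfloor$, so that in the limit $\lambda_L(k)=\Lambda^{-L}e^{\beta_c(k-\theta)}$. Consider any joint limit point of the $n_L(k)$ and the $U_j$, denoted by the same letters, and set

$$W=\exp\Big(\sum_j\delta_jU_j-\varsigma^2/2\Big).$$

By (5) the counts are uniformly integrable. For a bounded continuous function $\phi$ of finitely many $U_j$, Lemma 6 and (4) therefore give

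$$\mathbb E[n_L(k)\phi(U)]=\lambda_L(k)\,\mathbb E\phi(U+\delta)=\lambda_L(k)\,\mathbb E[W\phi(U)].$$

Thus $\mathbb E[n_L(k)\mid U]=\lambda_L(k)W$. Since $\mathbb EW^2=(1-\gamma)^{-1/2}$, Fatou's lemma and (5) yield

$$\mathbb E\big(n_L(k)-\lambda_L(k)W\big)^2\le\lambda_L(k). \tag{7}$$

### 4.3 The Poisson statistics

Fix a finite set $\mathcal K$ of levels and add the last $L$ patterns. The states which can end in $\mathcal K$ come from finitely many levels. Their number is tight, and by Lemma 5 their overlaps tend to zero.

The covariance matrix of the fields that a new pattern creates on these states therefore tends to the identity. Their energy increments converge in total variation to independent copies of $V_L$, a sum of $L$ independent copies of $v(z)$. So every limit point of $(n(k))_{k\in\mathcal K}$ is obtained from a limit point of $n_L$ by such independent displacements.

Given $n_L$, the mean number of states arriving at $k$ is

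$$\rho_L(k)=\sum_d\mathbb P(V_L=d)\,n_L(k-d).$$

By Le Cam's inequality, the counts on $\mathcal K$ are within total variation distance

$$|\mathcal K|\,\max_d\mathbb P(V_L=d)\sum_{k\in\mathcal K}\rho_L(k)$$

of independent Poisson variables with these means. We also have

$$\mathbb P(V_L=d)\,\lambda_L(k-d)=\lambda_0(k)\,\mathbb P_c(V_L=d).$$

Hence $\mathbb E\rho_L(k)=\lambda_0(k)$, and the expectation of the Le Cam bound tends to zero as $L\to\infty$. The same identity and (7) give

$$\mathbb E|\rho_L(k)-W\lambda_0(k)|\le\lambda_0(k)\,\mathbb E_c\min\big(2,\lambda_L(k-V_L)^{-1/2}\big).$$

This also tends to zero, because by (1), under $\mathbb P_c$,

$$\frac1L\log\lambda_L(k-V_L)\to-\log\Lambda-\beta_c\bar v=\frac{\log2}\alpha>0 .$$

Since $L$ is arbitrary, every limit point is the Poisson REM (3). This process is non-empty almost surely, so the bound following (4) shows that $E_0-E_N$ is tight. The assertion on overlaps is in Lemma 5. This completes the proof of Theorem 1. ∎

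*Remark.* The limiting probability that exactly $j$ states share the lowest energy is

$$\sum_k\mathbb E\Big[\frac{\rho(k)^j}{j!}\exp\Big(-\frac{\rho(k)}{1-e^{-\beta_c}}\Big)\Big].$$

These are the weights of the peaks at $Y_2=1/j$ anticipated in [4] at zero temperature. Their average over $\theta$ is $(1-e^{-\beta_c})^j/(j\beta_c)$.

## 5. The overlaps and their oscillations

We now prove Theorem 3. For $\beta\le\beta_c$, the partition function of the process (3) is almost surely infinite, and so $w_1\to0$.

For $\beta>\beta_c$, (4) gives

$$\mathbb E\sum_{k>E_N+K}n(k)e^{-\beta(k-E_N)}\le Ce^{-(\beta-\beta_c)K}.$$

Theorem 1 then gives the convergence of the weights. It also shows that two replicas are either in the same state or asymptotically orthogonal. It remains to study $\langle Y_2\rangle$.

### 5.1 The periodic function

Let $\mu=\beta_c/\beta$ and $\mu_j=(\beta_c+2\pi ij)/\beta$, and define

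$$u(s)=\sum_{k\in\mathbb Z}e^{\beta_ck}\big(1-\exp(-e^{s-\beta k})\big)=-\frac1\beta\sum_{j\in\mathbb Z}\Gamma(-\mu_j)\,e^{\mu_js}. \tag{8}$$

The second expression is the Fourier expansion of the $\beta$-periodic function $e^{-\mu s}u(s)$. It displays the complex block sizes of [4].

The function $u$ increases from $0$ to $\infty$, so we can define $m$ by

$$m(\log u(s))=u'(s)/u(s).$$

This function is smooth and has period $\beta_c$. It is not constant: otherwise $u$ would be a single exponential, whereas $\Gamma(-\mu_1)\ne0$.

For the density $Ae^{\beta_ck}$, write $Z^{-2}=\int_0^\infty te^{-tZ}dt$ for the partition function $Z$, and put $t=e^s$. Averaging over the Poisson process as in [4, section 3], and integrating by parts, gives

$$\langle Y_2\rangle=\int A(u'-u'')e^{-Au}\,ds=1-\int A^2u'^2e^{-Au}\,ds=1-\int_0^\infty xe^{-x}\,m\big(\log(x/A)\big)\,dx .$$

Now take $A=We^{-\beta_c\theta}$ and average over $W$. Writing $m(y)=\sum_jm_je^{i\omega_jy}$ with $\omega_j=2\pi j/\beta_c$, we obtain

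$$F(\theta)=1-\sum_{j\in\mathbb Z}m_j\,\Gamma(2+i\omega_j)\,e^{(i\omega_j-\omega_j^2)\varsigma^2/2}\,e^{2\pi ij\theta}. \tag{9}$$

Some $m_j$ with $j\neq0$ is non-zero, and the other factors never vanish. So $F$ is not constant. Every subsequence has a further subsequence along which the fractional part of $E_N$ converges, and therefore $\langle Y_2\rangle-F(E_N)\to0$.

Since $\int_0^\beta(u'/u)\,ds=\beta_c$ and $u'/u$ is not constant, the Cauchy–Schwarz inequality is strict in

$$\int_0^1F(\theta)\,d\theta=1-\frac1{\beta_c}\int_0^\beta\Big(\frac{u'}u\Big)^2ds<1-\frac{\beta_c}\beta .$$

### 5.2 The phase takes all values

By (2), there are constants $a,a',a''$ such that

$$E_N=aN+a'\{\alpha N\}+\frac{\log N}{2\beta_c}+a''+o(1),$$

where $\{\cdot\}$ is the fractional part. For any $\varepsilon>0$, consider the $N$ for which $aN+a'\{\alpha N\}$ is within $\varepsilon$, modulo one, of its value at $N=1$. They have bounded gaps, by the almost periodicity of rotations of the torus. (For rational $\alpha$, take $N\equiv1$ modulo its denominator. For irrational $\alpha$, use the continuity of $\{\cdot\}$ at $\alpha$.)

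Along these $N$, the term $\log N/(2\beta_c)$ diverges by vanishing steps. So every point of $\mathbb R/\mathbb Z$ is a limit point of $E_N$. This completes the proof of Theorem 3. ∎

## 6. The case of an arbitrary margin and density

Here $v(z)=\mathbf 1\{|z|>\kappa\}$ and $\bar p=1-p$, and we do not assume (C). We first show that low energy states are isolated within a radius which does not depend on $\beta$, and deduce that they are few. The Poisson statistics will then follow from a detailed balance relation.

### 6.1 Storing new patterns

The following lemma is in the spirit of Talagrand's estimates for the addition of one constraint [17].

**Lemma 7.** *Given $\delta,\varepsilon>0$, there are $C,c>0$ such that for all $L\ge1$ the following holds. Any set of at least $e^{CL}$ states with mutual overlaps at most $1-\delta$ contains, with probability at least $1-e^{-cL}$, a state which stores all but $\varepsilon L$ of $L$ new patterns.*

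*Proof.* There is an $\ell$ such that, among any $\ell$ such states, at least one stores a new pattern with probability at least $1-\varepsilon/4$. Otherwise Ramsey's theorem and compactness would produce an infinite standard Gaussian sequence, with constant correlation $q\in[0,1-\delta]$, which avoids $[-\kappa,\kappa]$ with probability at least $\varepsilon/4$. This is impossible, since such a sequence is conditionally i.i.d. with variance $1-q$.

Split a set of at least $\ell$ states into groups of size $\ell$, discarding the remainder. By Markov's inequality, with probability at least $1-\varepsilon/2$, a fraction at least $1/(4\ell)$ of the set stores the new pattern. In that case keep only these states, and otherwise keep all of them.

Starting from $(4\ell)^{L+1}$ states, this can be repeated $L$ times. The number of failures is dominated by a binomial variable with parameters $L$ and $\varepsilon/2$, and the survivors store all the other patterns. ∎

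Apply the lemma to $e^{cN}$ states with overlaps at most $1/2$, with $\varepsilon=\bar p/2$ and $L$ a small multiple of $N$. The selected state is independent of the remaining patterns. Hence $\mathbb EE_0\le(\bar p-3\eta)M$ for some $\eta>0$ and all large $N$.

Let $Q$ be the joint law of a Poisson number of patterns, of mean $M$, and of a configuration $\sigma$ drawn from their Gibbs measure. One pattern changes $E_0$ by at most one, so $E_0$ is concentrated by the bounded differences inequality. Also $G(H>E_0+2N/\beta)\le2^Ne^{-2N}$. There is therefore a $\beta_1$ such that

$$Q\big(H(\sigma)>(\bar p-\eta)M\big)\le e^{-cN}\qquad\text{for }\beta\ge\beta_1. \tag{10}$$

### 6.2 The excess of barely stored patterns

Let $\nu$ be the standard Gaussian measure on $\mathbb R^N$, and $\mathcal V=\{g:|g\cdot\sigma|>\kappa\}$. For each $\sigma$ we consider two sets of patterns, $\mathrm{In}\subset\mathcal V^c$ and $\mathrm{Out}\subset\mathcal V$, of equal measure $O(s)$. We require that

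$$\mathrm{Out}\supset\{\kappa<g\cdot\sigma<\kappa+s,\ 1\le g\cdot e\le2\} \tag{11}$$

for some unit vector $e\perp\sigma$ which satisfies $|e\cdot\sigma'|\le s_0$ for every configuration $\sigma'$. Let $N_{\rm in}$ and $N_{\rm out}$ be the numbers of patterns in the two sets.

**Lemma 8.** *There are $s_0,c>0$, independent of $\beta$, such that for $s\le s_0$*

$$Q\big(H(\sigma)\le(\bar p-\eta)M,\ N_{\rm in}-N_{\rm out}\le csN\big)\le e^{-csN}.$$

*Proof.* Adding a pattern $g$ multiplies $G(\sigma)$ by

$$r(g)=e^{-\beta v(g\cdot\sigma)}\Big/\sum_{\sigma'}G(\sigma')e^{-\beta v(g\cdot\sigma')} .$$

For a bounded function $\phi(g,\sigma)$ and $X=\sum_a\phi(g_a,\sigma)$, the Mecke formula for Poisson processes gives

$$\frac d{dt}\mathbb E_Qe^{-tX}=-M\,\mathbb E_Q\Big[e^{-tX}\int\phi\,e^{-t\phi}\,r\,d\nu\Big]. \tag{12}$$

On $\mathcal V^c$ one has $r\ge1$. On $\mathcal V$ one has $r=1-h$, where

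$$h(g)=\psi\big(G\{\sigma':|g\cdot\sigma'|\le\kappa\}\big),\qquad\psi(x)=\frac{(e^\beta-1)x}{1+(e^\beta-1)x}.$$

*Step 1: a comparison of $\mathrm{Out}$ with $\mathcal V$.* Put $\varepsilon=\eta/4$. We claim that, if $s_0$ is small, there is a $c_1\in(0,1]$ such that for all $G$ and $\beta$

$$\int_{\rm Out}h\,d\nu\ge c_1s\Big(\int_{\mathcal V}h\,d\nu-\varepsilon\Big).$$

Since $h$ is even and lies in $[0,1]$, we can fix $\varepsilon_1,R>0$ such that the set $\mathcal A=\{\kappa+\varepsilon_1\le g\cdot\sigma\le R,\ |g\cdot e|\le R\}$ satisfies $\int_{\mathcal V}h\le2\int_{\mathcal A}h+\varepsilon$.

Let $g,\tilde g$ be independent Gaussian patterns, and let the subscript $\perp$ denote projection orthogonally to $\sigma$ and $e$. For $x\in[\kappa,\kappa+s_0]$ and $y\in[1,2]$, set

$$g'=x\sigma+ye+a\,g_\perp+\sqrt{1-a^2}\,\tilde g_\perp,\qquad a=\frac\kappa{2(\kappa+2R)} .$$

Then $g'$ is a Gaussian pattern conditioned to have coordinates $x$ and $y$ along $\sigma$ and $e$.

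Suppose that $g\in\mathcal A$ and that $\sigma'$ stores $g$. Choose the sign of $\sigma'$ so that $q=\sigma\cdot\sigma'\ge0$. Then

$$-\kappa-2R\le g_\perp\cdot\sigma'\le\kappa-q(\kappa+\varepsilon_1)+Rs_0 .$$

Given $g$, the mean of $g'\cdot\sigma'$ thus lies between $-\kappa/2-2s_0$ and

$$\kappa-(1-a)(1-q)\kappa-aq\varepsilon_1+(R+3)s_0 .$$

For small $s_0$ this mean belongs to $[-\kappa,\kappa]$, whatever $q$ is. The variance is at most one, so $\sigma'$ stores $g'$ with conditional probability at least $p/2$.

As $\psi$ is increasing and $\psi(tw)\ge t\psi(w)$ for $t\in[0,1]$, it follows that $\mathbb Eh(g')\ge\frac p2\int_{\mathcal A}h\,d\nu$. Integrating over the $(x,y)$ in (11) proves the claim.

*Step 2: an exponential moment.* Take $\phi=\mathbf 1_{\rm In}-\mathbf 1_{\rm Out}+c_1s\mathbf 1_{\mathcal V}$, so that

$$X=N_{\rm in}-N_{\rm out}+c_1sH(\sigma).$$

Use $r\ge1$ on $\mathrm{In}$, and $\phi e^{-t\phi}\ge\phi-2t\phi^2$ on $\mathcal V$. For $0\le t\le1$, Step 1 gives

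$$\int\phi e^{-t\phi}r\,d\nu\ge\int_{\rm Out}h\,d\nu+c_1s\Big(\bar p-\int_{\mathcal V}h\,d\nu\Big)-Cts\ge c_1s(\bar p-\varepsilon)-Cts .$$

This is at least $c_1s(\bar p-2\varepsilon)$ for $t$ below a constant $t_0$. Integrating (12) up to $t_0$ and applying Markov's inequality, we get

$$Q\big(X\le c_1sM(\bar p-3\varepsilon)\big)\le e^{-t_0c_1\varepsilon sM}.$$

Outside this event, $H(\sigma)\le(\bar p-4\varepsilon)M$ implies $N_{\rm in}-N_{\rm out}>c_1\varepsilon sM$. ∎

### 6.3 The frozen phase

Let $\sigma'$ be obtained from $\sigma$ by flipping a given set of $d$ spins, and put $s=\sqrt{d/N}$. Then

$$\sigma'=(1-2s^2)\sigma-2s\sqrt{1-s^2}\,e,$$

where $e\perp\sigma$ is a unit vector whose scalar product with any configuration is at most $2s$ in absolute value.

Let $\mathrm{In}$ be the set of patterns stored by $\sigma$ but not by $\sigma'$, and $\mathrm{Out}$ the set of those stored by $\sigma'$ but not by $\sigma$. For small $s$ these sets have the required properties, and $H(\sigma')-H(\sigma)=N_{\rm in}-N_{\rm out}$.

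Call $\sigma$ *isolated* if every other configuration within Hamming distance $\delta N/2$ has a higher energy. For a small $\delta$ independent of $\beta\ge\beta_1$, Lemma 8 and (10) give

$$Q(\sigma\text{ is not isolated})\le e^{-cN}+\sum_{1\le d\le\delta N/2}\binom Nde^{-c\sqrt{dN}}\le e^{-c'\sqrt N}.$$

Conditioning on having exactly $M$ patterns costs a factor $O(\sqrt N)$, so such a bound also holds in the original model. By definition, two distinct isolated states have overlap at most $1-\delta$.

Next let $\mathcal N(t)$ be the largest size of a set of states with energies at most $E_0+t$ and mutual overlaps at most $1-\delta$. We claim that

$$\mathbb P(\mathcal N(t)\ge e^{C_1t})\le Ce^{-ct}\qquad(t\ge1),$$

for a constant $C_1$ which does not involve $\beta$. For $t>\bar vM/32$ this follows from $\mathcal N(t)\le2^N$. Otherwise add $L=\lceil16t/\bar v\rceil\le M$ new patterns, and let $E_0'$ be the new ground state energy.

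By (4), with probability $1-e^{-cN}$ we have $E_0'\ge E_0\ge\bar vM/2\ge\bar v(M+L)/4$. Given $E_0'$, the patterns that a uniformly chosen new ground state fails to store form a uniform random subset. By Hoeffding's inequality at least $\bar vL/8$ of them are new, so that

$$E_0'\ge E_0+\bar vL/8$$

with probability at least $1-Ce^{-cL}$. But if $\mathcal N(t)\ge e^{CL}$, Lemma 7 with $\varepsilon=\bar v/32$ gives

$$E_0'\le E_0+t+\bar vL/32<E_0+\bar vL/8$$

with conditional probability at least $1-e^{-cL}$. This proves the claim.

From now on fix $\beta=\beta_0=\max(\beta_1,C_1+1)$. The isolated states contribute at most $2\sum_{t\ge0}e^{-\beta_0t}\mathcal N(t)$ to $\sum_\sigma e^{-\beta_0(H(\sigma)-E_0)}$, and by the claim this contribution is tight. With probability tending to one it is at least half of the sum. So the whole sum is tight.

It follows that the Gibbs weights of the states of energy at most $E_0+K$ are bounded below in probability. A property whose failure has vanishing Gibbs probability therefore holds for all these states, with probability tending to one. In particular they are all isolated. This proves items 1 and 2 of Theorem 4 for any $b_+\ge\beta_0$.

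### 6.4 Detailed balance

Now take $s=N^{-3/4}$ and

$$\mathrm{Out}=\{\kappa<|g\cdot\sigma|<\kappa+s\},\qquad\mathrm{In}=\{\kappa-s'<|g\cdot\sigma|\le\kappa\},$$

where $s'\sim s$ makes the two measures equal. For $e$ we take the vector associated with a single flip. Give each state the marks

$$\iota=\frac{N_{\rm in}}{sN},\qquad o=\frac{N_{\rm out}}{sN}.$$

Lemma 8 and (10) bound $\iota-o$ from below. Since $e^{-\beta_0}\le r\le e^{\beta_0}$, formula (12) bounds the exponential moments of $\pm N_{\rm in}$ and $\pm N_{\rm out}$ by those of Poisson variables with means of order $sN$. Hence, outside a $Q$-probability $e^{-cN^{1/4}}$,

$$c\le o,\qquad o+c\le\iota\le C .$$

As in section 6.3, these bounds hold in the original model for all states of energy at most $E_0+K$, with probability tending to one. For these states $\log(\iota/o)$ lies in a fixed interval $[b_-,b_+]\subset(0,\infty)$, and we may take $b_+\ge\beta_0$.

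Also, with probability tending to one, no pattern has fields within $10s$ of $\pm\kappa$ for two of these states. Indeed, removing one pattern changes each Gibbs weight by a factor at most $e^{\beta_0}$. The averaged probability that two replicas have overlap at most $1-\delta$ and share such a pattern is therefore $O(Ms^2)=O(N^{-1/2})$.

Cut $\mathbb Z$ into blocks of $K$ consecutive energies, with an independent uniform offset. Let $\xi$ be the unordered list of the positions, in $\{1,\dots,K\}$, and the marks of the states in the lowest non-empty block. It is tight. Starting from a subsequence along which $(n(E_0+k))_k$ converges, extract a further one along which $\xi$ converges in law for every $K$.

Choose an odd involution of $\mathbb R$ which preserves the Gaussian measure, exchanges $(\kappa-s',\kappa)$ with $(\kappa,\kappa+s)$, and fixes the other positive numbers. The *move* $(\sigma,a)$ applies it to the component of $g_a$ along $\sigma$. Each move is a measure-preserving involution of the sample. It raises $H(\sigma)$ by one if $g_a\in\mathrm{In}$, and lowers it by one if $g_a\in\mathrm{Out}$.

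A move shifts every field by at most $3s$, and every energy by at most one. On the events just described, a move which keeps $\sigma$ in the lowest block thus changes the marks of $\sigma$ by $o(1)$ and leaves the rest of $\xi$ unchanged.

Let $\Phi(\xi,i)$ be a bounded continuous function of a list and of one of its entries, vanishing on lists longer than some $R$. Sum $\Phi/(sN)$ over the upward moves inside the lowest block, and apply to each term its own involution. This gives a sum over downward moves with the same expectation.

We keep only the moves for which the lists before and after have length at most $R$ and marks at most $2C$. This restriction is preserved by the involutions and makes both sums bounded. It has no effect on an event of probability tending to one. In the limit, with $x_i$ the position of entry $i$,

$$\mathbb E\sum_{i:\,x_i<K}\iota_i\,\Phi(\xi,i)=\mathbb E\sum_{i:\,x_i>1}o_i\,\Phi(\xi^{i\downarrow},i),$$

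where $\xi^{i\downarrow}$ is the list with entry $i$ lowered by one.

This says that the law of $\xi$ is reversible for independent walks on $\{1,\dots,K\}$ with upward rates $\iota_i$ and downward rates $o_i$. Given the marks, this is a finite irreducible chain. So the positions are conditionally independent, with laws proportional to $e^{b_ik}$, where $b_i=\log(\iota_i/o_i)\in[b_-,b_+]$.

It remains to let $K\to\infty$, as in the classical passage from canonical Gibbs states to mixed Poisson processes [18]. Given the marks, the mean number of states at level $k$ of the block is

$$\rho(k)=\sum_i\frac{e^{b_ik}}{\sum_{l=1}^Ke^{b_il}} .$$

Extend this formula to $k\in\mathbb Z$, and let $j$ be the first level at which $\rho\ge1$. Since $e^{b_-}\le\rho(k+1)/\rho(k)\le e^{b_+}$, the distance from the lowest occupied level to $\max(j,1)$ is tight, uniformly in $K$. Because of the random offset, this lowest level is uniform on $\{1,\dots,K\}$. Hence both $j$ and $K-j$ tend to infinity in probability.

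For fixed $l$, each state therefore has a vanishing probability of lying below level $j+l$, while the mean number of such states stays bounded. By Le Cam's inequality, the counts below $j+l$ are asymptotically those of the Poisson REM of density $\rho$. Letting $l$ grow gives the same approximation for the counts seen from the ground state.

Finally $\rho(j+k)=\int e^{bk}A(db)$, where $A$ is a measure on $[b_-,b_+]$ with mass in $[1,e^{b_+}]$. These measures form a weakly compact set. On it, the law of the Poisson REM seen from its ground state depends continuously on $A$. The mixtures of these laws thus form a closed set, which proves item 3.

The convergence of the weights for $\beta>b_+$ follows from items 1 and 3. This completes the proof of Theorem 4. ∎

## 7. Conclusion

In the symmetric perceptron above capacity, a small positive temperature does not restore Parisi's statistics. The pure states reduce to single configurations, up to a global flip, so no internal entropy smooths out the integer energies. Under (C), the only trace that the correlations leave on the limiting levels is the lognormal amplitude. It damps the $j$-th harmonic of the overlap by the factor $\exp(-2\pi^2j^2\varsigma^2/\beta_c^2)$ but never removes it.

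When (C) fails, we have not shown that the measure $A$ of Theorem 4 reduces to a single exponent, and we have not located the freezing temperature. Since $\varsigma$ diverges as $\gamma\to1$, we expect the oscillations in $N$ to disappear for $\gamma>1$, although Theorem 4 shows that the discrete statistics remain. Patterns with entries $\pm1$ and costs which are not even are not treated here.

## Appendix: Proof of Proposition 2

Let $p'=1-\bar v>p$. Let $\mathcal D$ be the relative entropy of Bernoulli$(p')$ with respect to Bernoulli$(p)$. By (1) and a Gaussian integration by parts,

$$\alpha\mathcal D=\log2,\qquad1-\tau=\frac{2\kappa\varphi(\kappa)(p'-p)}{p(1-p)}. \tag{13}$$

Let $\varrho(q)$ be the correlation coefficient of $v(z)$ and $v(z_q)$. It is a power series in $q^2$ with non-negative coefficients and no constant term. For any function $\phi(z)$ depending only on $v(z)$,

$$\mathbb E\phi(z)\phi(z_q)=(\mathbb E\phi)^2+\varrho(q)\operatorname{Var}\phi .$$

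In this appendix we write

$$a=\sqrt{\tfrac{1+q}2},\qquad c=\sqrt{\tfrac{1-q}2},\qquad\varepsilon=1-\frac{I(q)}{\log2}\le\frac{c^2\log(e/c^2)}{\log2},\qquad r=\frac2{1+\varepsilon}.$$

We represent the fields as $z=ax+cy$ and $z_q=ax-cy$, with $x,y$ independent standard Gaussians.

Take the value $\beta_c/r$ in the infimum defining $\Psi$. By (1), $\Psi(q)<0$ as soon as

$$(\mathbb E\phi)^2+\varrho(q)\operatorname{Var}\phi<(\mathbb E\phi^r)^{2/r}\qquad\text{for }\phi=e^{-\beta_cv/r}. \tag{14}$$

### A.1 The case $\kappa\le1/4$

Here $p<1/5$. Since $2\kappa\varphi(\kappa)\le p$, Pinsker's inequality and (13) give $\gamma\le\log2/(2(1-p)^2)<1$.

Let $u=\log((1-p)/p)$. The sharp two-point hypercontractive inequality of Latała and Oleszkiewicz [19, Theorem 10.18] states that every $\phi\ge0$ on a space with two atoms of masses $p$ and $1-p$ satisfies

$$(\mathbb E\phi)^2+\varrho_*\operatorname{Var}\phi\le(\mathbb E\phi^r)^{2/r},\qquad\varrho_*=\frac{\sinh(u(1-1/r))}{\sinh(u/r)} .$$

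So it suffices to show $\varrho<\varrho_*$. Since $1/r=(1+\varepsilon)/2$ and $\tanh(u/2)=1-2p$, we have

$$\varrho_*>e^{-u}\big(e^{u(1-\varepsilon)}-1\big),\qquad1-\varrho_*\le\frac{u\varepsilon}{1-2p}. \tag{15}$$

The functions $t\log((1-t)/t)$ and $t\log(e/t^2)$ increase on $(0,1/5]$. Evaluating them at $1/5$ gives

$$u\varepsilon\le0.34\,c/p\qquad\text{for }c\le p. \tag{16}$$

Let $\omega=\mathbb P(|z_q|\le\kappa\mid|z|\le\kappa)$, so that $\varrho=e^{-u}(\omega/p-1)$.

*The range $c\ge p$.* Conditioning on $z$ gives $\omega\le p/\sqrt{1-q^2}$. By (15) it is enough to check

$$-\tfrac12\log(1-q^2)\le u\,I(q)/\log2 .$$

The ratio of the left side to $I(q)$ increases with $q$, because the ratio of their coefficients of $q^{2k}$ is $2k-1$. So we need only consider $c=p$. There the left side is $u-\log(2(1-p)\sqrt{1-p^2})\le u-0.44$, and by (16) the right side is at least $u-0.34$.

*The range $0<c\le p$.* Both fields lie in $[-\kappa,\kappa]$ exactly when $a|x|+c|y|\le\kappa$. Hence

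$$a\,\omega\le1-\frac{2\kappa\varphi(\kappa)}p\,\mathbb E\min\Big(1,\frac{c|y|}\kappa\Big).$$

We have $2\kappa\varphi(\kappa)/p\ge e^{-\kappa^2/2}>0.969$ and $p/\kappa>3/4$. Also $\mathbb E\min(1,3|y|/4)>0.534$ and $1/a-1\le0.021\,c/p$. It follows that $1-\omega\ge0.49\,c/p$. By (15) and (16),

$$1-\varrho=\frac{1-\omega}{1-p}\ge\frac{0.49\,c}{p(1-p)}>\frac{0.34\,c}{p(1-2p)}\ge1-\varrho_* .$$

### A.2 The case $\kappa\ge5$

Here $p>1/2$, so $X=\phi/\mathbb E\phi-1$ has $\mathbb EX^3\le0$. For $1<r<2$, the third derivative of $(1+X)^r$ is negative and the fourth is positive. Taylor's formula gives $\mathbb E(1+X)^r\ge1+\frac12r(r-1)\mathbb EX^2$, and therefore

$$(\mathbb E(1+X)^r)^{2/r}\ge1+(r-1)\mathbb EX^2 .$$

So (14) holds if $\varrho<r-1=(1-\varepsilon)/(1+\varepsilon)$.

The correlation $\varrho$ is at most $\mathbb P(|z_q|>\kappa\mid|z|>\kappa)$. Both fields exceed $\kappa$ when $x>(\kappa+c|y|)/a$, while $z>\kappa$ and $z_q<-\kappa$ require $y>\kappa/c$. Using $\mathbb P(z>t)\le e^{-(t^2-\kappa^2)/2}\,\mathbb P(z>\kappa)$ for $t\ge\kappa$, we get

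$$\varrho\le\mathbb Ee^{-\kappa^2c^2/2-\kappa c|y|}+e^{-\kappa^2(c^{-2}-1)/2}=\mathbb P(|y|>\kappa c)+e^{-\kappa^2(c^{-2}-1)/2}.$$

For $c\le1/4$, concavity gives $\mathbb P(|y|\le5c)\ge4c\,\mathbb P(|y|\le5/4)>3.15\,c$. Hence $\varrho\le1-3.14\,c$, whereas $r-1\ge1-2\varepsilon\ge1-2.73\,c$.

The value $c=1/4$ corresponds to $q=7/8$, where $\varrho\le0.215$. As $\varrho(q)/q^2$ increases, $\varrho(q)\le0.29\,q^2$ for $q\le7/8$. On the other hand $r-1\ge q^2/(4\log2)>0.36\,q^2$. This proves $\Psi<0$ on $(0,1)$.

Finally put $\chi=\operatorname{Var}f=(p'-p)^2/(p(1-p))$. Since $1/2<p<p'$, we have $\mathcal D\ge\chi/2$. Comparing the terms in $q^2$ in $\mathbb Ef(z)f(z_q)=1+\chi\varrho(q)$ gives $(1-\tau)^2\le0.58\,\chi$. Thus $\gamma\le1.16\log2<1$.

### A.3 Densities close to capacity

Let $P(q)=\mathbb P(|z|\le\kappa,|z_q|\le\kappa)$. For every $\kappa>0$,

$$\alpha_c\log\frac{P(q)}{p^2}<I(q)\quad(0<q<1),\qquad\alpha_c\Big(\frac{2\kappa\varphi(\kappa)}p\Big)^2<1. \tag{17}$$

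This is the zero energy second moment condition, proposed in [7] and established in [9, 10]. The second inequality says that the first is strict at order $q^2$. By (13), it implies $\gamma<1$ for $\alpha$ close to $\alpha_c$.

As $\alpha\downarrow\alpha_c$ we have $\beta_c\to\infty$, so the constant in (6) is uniform. Taking the value $\beta_c/2$ in the infimum gives

$$\Psi(q)\le\log2-I(q)-c_0\sqrt{1-q}$$

near $q=1$, with $c_0>0$ independent of $\alpha$. This is negative on a fixed interval $[q_1,1)$.

Taking the value $\beta_c$ instead, and using $\chi\le(1-p)/p$, gives

$$\Psi(q)\le-I(q)+\alpha\log\frac{P(q)}{p^2}.$$

By (17), at $\alpha=\alpha_c$ the right side divided by $q^2$ is bounded above by a negative constant on $(0,q_1]$. Since $\log(P(q)/p^2)=O(q^2)$, this remains true for $\alpha$ close to $\alpha_c$. ∎
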